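# A Matroid Characterization of Exact Homotopy Methods for Regression with Nonconvex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several nonconvex sparsity constraints, including that of the RepLasso method of Wauthier and Donnelly, are unions of weighted $\ell_1$ balls. A homotopy method follows a continuous path, so it can solve such a least squares problem only if the global minimum does not jump as the constraint is relaxed. We determine all finite unions and all designs of full column rank for which jumps have probability zero. After the columns are standardized, the weight vectors must form a flag matroid, and any two variables whose weights are exchanged must be orthogonal to all the others. In exactly these cases a greedy homotopy traces the global minima, although there can be exponentially many local minima. For RepLasso, groups of two may have any internal correlation and larger groups may have none. For almost every design of any shape, jumps occur unless the fitted values are always those of a weighted Lasso. Finally, we bound the expected total size of the jumps on every design, and show that the bound is attained up to a constant.

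## 1 Introduction

Consider the regression model

$$y=X\beta^*+w,\qquad w\sim\mathcal N(0,\sigma^2I),\tag{1}$$

with an $n\times p$ design $X$ and $\sigma>0$. For a positive weight vector $s$, write $\|\beta\|_s=\sum_is_i|\beta_i|$. A finite set $\mathcal S$ of such vectors defines the constraint function $\Omega(\beta)=\min_{s\in\mathcal S}\|\beta\|_s$ and the problems

$$\min_{\beta\in\mathbb R^p}\ \frac1{2n}\|y-X\beta\|^2\quad\text{s.t.}\quad\Omega(\beta)\le\tau,\tag{P}$$

indexed by $\tau\ge0$. The feasible set $B(\tau)$ is the union of the balls $B_s(\tau)=\{\beta:\|\beta\|_s\le\tau\}$. With one ball, (P) is a weighted Lasso, whose continuous, piecewise linear solution path is computed by the homotopy method [6, 15].

Wauthier and Donnelly [18] extended this method to a nonconvex case. For a partition $\mathcal G$ of the variables into groups of size at least two, their constraint function can be written as

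$$\Omega_{\theta,\mathcal G}(\beta)=\|\beta\|_1+\sum_{G\in\mathcal G}\frac{\theta_G}{|G|-1}\sum_{i<j\in G}\min(|\beta_i|,|\beta_j|).\tag{2}$$

They showed that its balls are unions as above, with one weight vector for each way of ordering the variables within groups. Their algorithm, RepLasso, assigns weights greedily as variables enter the model. It finds the global minima under an assumption called **A0**: the solutions of (P) are unique, lie in $B_s(\tau)$ for one fixed $s$, and have nested supports. This assumption concerns the unknown solution path, and [18] does not determine when it holds. That paper closes by proposing other unions of balls to which the approach might apply.

We ask which unions admit an exact homotopy at all. For which pairs $(\mathcal S,X)$ does the global minimum of (P) move continuously with $\tau$, with probability 1 under (1)?

For designs of full column rank, Theorem 1 gives a complete answer. Continuity alone forces the weight vectors to be permutations of one another and to form a *flag matroid*. It also forces an explicit pattern of zeros in $X^\top X$. These conditions are sufficient, and under them a greedy homotopy is exact. Thus if any continuous method is exact with probability 1, the greedy one is. The theorem identifies the designs on which **A0** holds almost surely, shows that (2) is essentially the only pairwise penalty with an exact homotopy, and supplies such a penalty for every matroid.

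Two further results allow $n<p$. Theorem 2 shows that on almost every design, any nonconvexity that affects the fit also produces jumps. Theorem 3 bounds the expected size of the jumps, with no dependence on the number of balls or on the conditioning of $X$.

Section 2 discusses earlier work. Section 3 describes the geometry of unions of balls, and Section 4 gives the greedy homotopy. The main theorems are in Section 5, and Section 6 applies them to specific penalties. Section 7 concludes. Proofs not given in the text are in the Supplementary Material.

## 2 Related Research

Zhang [20] obtains continuous paths for a separable concave penalty when the curvature of the loss makes the objective convex on sparse sets. That mechanism is unavailable here, since no amount of curvature removes a concave kink. Yukawa and Amari [19] observe that global paths for $\ell_q$ penalties with $q<1$ are discontinuous, and follow critical points instead. For orthogonal designs, sorting solves the nonconvex sorted $\ell_1$ problem [11] and the trimmed Lasso [3]; see [7] for related sorted penalties. Projection onto a matroid constraint on the support is also solved greedily [12]. These works treat particular penalties. The sufficiency half of Theorem 1 extends their rearrangement arguments, and we know of no earlier converse.

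Theorem 1 is analogous to the characterization of matroids by the greedy algorithm for linear objectives [5, 8]. In our setting the weights are arbitrary positive vectors, the design couples the variables, and the hypothesis mentions no algorithm. To recognize flag matroids we use their description by polytope edges, due to Gelfand, Goresky, MacPherson and Serganova for matroids [9] and to Gelfand and Serganova in general (see [4]). One step uses Bang's choice of signs from the plank problem [2].

Theorem 3 involves the degrees of freedom spent on model search, a notion studied by Tibshirani [17]. Hansen and Sokol [10] represent the error in Stein's formula for a metric projection by a positive measure, using the fact that the projection is the gradient of a convex function [1]. Mikkelsen and Hansen [14] use homogeneity to relate this error to changes along the tuning path for the refitted Lasso. We use both ideas. Our bound concerns the size of discontinuities, whereas work on path complexity counts linear pieces, of which even the Lasso can have exponentially many [13].

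## 3 Unions of Weighted $\ell_1$ Balls

Let $\mathcal P=\operatorname{conv}(\mathcal S)+\mathbb R^p_{\ge0}$. Deleting members of $\mathcal S$ that are not vertices of $\mathcal P$ does not change $\Omega$, so we assume there are none. Call $s,s'$ *neighbors* if they are the endpoints of an edge of $\mathcal P$. Any two members are joined by a chain of neighbors. For neighbors, the *wall*

$$W(s,s')=\{x>0:\ s\text{ and }s'\text{ are exactly the minimizers of }\langle\cdot,x\rangle\text{ over }\mathcal S\}$$

is a nonempty, relatively open subset of the hyperplane $(s-s')^\perp$.

We call $\mathcal S$ *matroidal* if its members are permutations of one vector and the endpoints of every edge of $\operatorname{conv}(\mathcal S)$ differ by exchanging two coordinates. The two coordinates form an *exchanged pair*. It is enough to check that all neighbors differ by an exchange, because $\operatorname{conv}(\mathcal S)$ is then the face of $\mathcal P$ on which $\sum_is_i$ is smallest.

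The name comes from the Gelfand–Serganova theorem [4]. A set of permutations of a vector with distinct values $v_1<\dots<v_m$ is matroidal exactly when the chains of sets $\{i:s_i\le v_k\}$, $k<m$, form a flag matroid. For $m=2$, this says that the sets of variables with the lower weight are the bases of a matroid. Our proofs use only the description by edges.

Let $V$ be the column space of $X$, and for $m\in V$ put $\gamma(m)=\min\{\Omega(\beta):X\beta=m\}$. This function is continuous, piecewise linear and positive away from the origin. The fitted values of (P) are the points of $\{\gamma\le\tau\}$ nearest to $y$. The following proposition shows that, to avoid jumps, two facets of this set that meet in a concave kink must be equally far from the origin.

**Proposition 1 (Mirror Condition).** *Let $u,u'\in V$ with $\|u\|<\|u'\|$. Suppose that $\gamma=\min(\langle u,\cdot\rangle,\langle u',\cdot\rangle)$ near a point $y_0\ne0$ of $V$ at which the two linear functions agree. Then for all $y$ in a nonempty open set, the fitted values of (P) jump as $\tau$ varies. The minimizer of $\frac12\|y-m\|^2+\lambda\gamma(m)$ over $V$ likewise jumps as $\lambda$ varies.*

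**Full Rank Designs.** Several of our results assume

- **F**: $X$ has full column rank and $Q=X^\top X/n$ has unit diagonal.

The second part is a normalization, since rescaling a column rescales the corresponding weights. Under **F**, let $b$ be the least squares estimate. Up to a constant the loss is $\ell(\beta)=\frac12(\beta-b)^\top Q(\beta-b)$. Write $\beta_s(\tau)$ for its minimizer on $B_s(\tau)$. Write $\bar\beta_s(\lambda)$ and $M_s(\lambda)$ for the minimizer and minimum of $\ell+\lambda\|\cdot\|_s$. With $c=Q(b-\beta)$, we have $\beta=\bar\beta_s(\lambda)$ if and only if

$$|c_i|\le\lambda s_i\ \text{ for all }i,\qquad c_i=\lambda s_i\operatorname{sgn}(\beta_i)\ \text{ whenever }\beta_i\ne0.\tag{3}$$

We call $s$ *dominant* if $\beta_s(\tau)$ solves (P) for every $\tau$. Assumption **A0** implies that a dominant vector exists. Since $M_s(\lambda)=\min_\tau\{\ell(\beta_s(\tau))+\lambda\tau\}$, a dominant vector also minimizes $M_s(\lambda)$ over $\mathcal S$ for every $\lambda$.

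## 4 A Greedy Homotopy for General Unions

The weight update of RepLasso has a natural extension to any union: each variable is offered the smallest weight compatible with the weights already fixed.

> **Algorithm 1.** Start with $E=\emptyset$, $\mathcal C=\mathcal S$ and $\lambda=\infty$. Repeat $p$ times:
>
> 1. Set $a_i=\min\{s_i:s\in\mathcal C\}$ for all $i$.
> 2. Decrease $\lambda$ along $\bar\beta_a(\lambda)$ until some $j\notin E$ is about to become nonzero.
> 3. Add $j$ to $E$, and replace $\mathcal C$ by $\{s\in\mathcal C:s_j=a_j\}$.
>
> Return the remaining $s\in\mathcal C$ and continue along its path to $\lambda=0$.

Ties are broken by index. If $b$ has no zero coordinate, step 2 always stops at a positive $\lambda$. Weights rise only on variables that have been zero so far, so by (3) the whole traced path is $\bar\beta_s$ for the returned $s$. For the penalty (2), the algorithm coincides with RepLasso as long as no variable leaves the active set.

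The next proposition extends Theorem 1 of [18], under **F**, to arbitrary unions and to supports that need not be nested.

**Proposition 2 (Greedy Recovery).** *Assume **F**, and allow $\mathcal S$ to be any compact subset of $(0,\infty)^p$. For almost every $y$, if $s^*$ is dominant then Algorithm 1 returns $s^*$.*

*Proof.* The vector $a$ is determined by the order in which variables joined $E$, so it has finitely many possible values. Exclude all $b$ with a zero coordinate. Also exclude $b$ if, for some possible $a$ and some $\lambda>0$, two variables $j,k$ outside the support $A$ of $\bar\beta_a(\lambda)$ meet the inequality in (3) with equality. In that case $b=\beta+Q^{-1}c$, where $\beta$ is supported on $A$ and $c_i=\pm\lambda a_i$ on $A\cup\{j,k\}$. Such $b$ lie in finitely many subspaces of dimension at most $|A|+1+(p-|A|-2)=p-1$. Hence we have excluded a null set.

Suppose $s^*\in\mathcal C$ at the start of a round. All members of $\mathcal C$ agree with $a$ on $E$. We claim that if either of $\bar\beta_a(\lambda)$ and $\bar\beta_{s^*}(\lambda)$ is supported in $E$, then they are equal. For the first, this follows from (3) and $s^*\ge a$. If $\beta=\bar\beta_{s^*}(\lambda)$ is supported in $E$, then for every $s\in\mathcal C$,

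$$\ell(\beta)+\lambda\|\beta\|_s=M_{s^*}(\lambda)\le M_s(\lambda).$$

So $\beta$ satisfies (3) for every $s\in\mathcal C$, and therefore for $a$.

The two paths thus first acquire a variable outside $E$ at the same $\lambda$ and from the same point. Call these variables $j$ for $a$ and $k$ for $s^*$. Then $|c_j|=\lambda a_j$ and $\lambda a_k\ge|c_k|=\lambda s_k^*\ge\lambda a_k$. Our exclusion gives $j=k$, so $s^*_j=a_j$ and $s^*$ survives the round. ∎

## 5 Classifying Continuous Paths

Call a pair $\{i,j\}$ *isolated* if $Q_{ik}=Q_{jk}=0$ for all $k\notin\{i,j\}$. The entry $Q_{ij}$ is unrestricted.

**Theorem 1 (Classification).** *Assume **F**. The following are equivalent.*

1. *For almost every $y$, (P) has a solution path that is continuous in $\tau$.*
2. *For almost every $y$, some $s\in\mathcal S$ is dominant.*
3. *For almost every $y$, Algorithm 1 returns a dominant vector.*
4. *For every $y$, every minimizer of $\|b\|_s$ over $s\in\mathcal S$ is dominant.*
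5. *$\mathcal S$ is matroidal and every exchanged pair is isolated.*

*If these conditions fail, there is a nonempty open set of $y$ for which no solution path is continuous.*

*Proof sketch.* Under condition 5, each edge of $\operatorname{conv}(\mathcal S)$ corresponds to a symmetry of $Q$, and a rearrangement argument gives condition 4. For the converse, we apply Proposition 1 in every orthant. This shows that $s_is_j$ is constant over $\mathcal S$ whenever $(Q^{-1})_{ij}\ne0$, which prevents a continuous path from changing balls. On a wall, two neighbors must therefore have the same optimal value for all $\lambda$. Comparing the first knots of their paths, in a suitably chosen orthant, shows that they differ by an exchange.

Condition 4 says that a single reweighting step from the least squares estimate, as in Zou and Li [21], gives the global minimum for every $\tau$.

The problems in Theorem 1 are far from convex. Let $\mathcal S$ be matroidal, $Q=I$ and $b=\mathbf 1$. For small $\lambda$, the points $\mathbf 1-\lambda s$ with $s\in\mathcal S$ share a value $\tau$ of $\Omega$. Each minimizes $\ell$ on $B_s(\tau)$ and lies outside all the other balls. This persists for nearby $b$, so (P) has $|\mathcal S|$ local minima on an open set of responses.

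We now drop **F** and allow any $n$ and $p$.

**Theorem 2 (Generic Designs).** *Fix $\mathcal S$ and let $a_i=\min_{s\in\mathcal S}s_i$. If $X$ has an absolutely continuous distribution, then with probability 1 one of the following holds.*

1. *$XB(1)=XB_a(1)$, so (P) has the same fitted values as the $a$-weighted Lasso for all $y$ and $\tau$.*
2. *The fitted values of (P) jump for all $y$ in a nonempty open set.*

*Proof sketch.* If $XB(1)$ is not convex, it has a concave kink. The mirror condition at this kink is a nontrivial algebraic equation in $X$.

For (2) with all $\theta_G>0$, the first case requires that the Lasso never select two variables from one group. Indeed, a Lasso solution $\hat\beta$ with $\lambda>0$ is unique [16], and the first case provides a $\beta$ with the same fit and $\|\beta\|_1\le\Omega_{\theta,\mathcal G}(\beta)\le\|\hat\beta\|_1$. Hence $\beta=\hat\beta$ and $\Omega_{\theta,\mathcal G}(\hat\beta)=\|\hat\beta\|_1$.

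**The Size of the Jumps.** Let $\hat y_\tau$ be the fitted vector of (P). As we show in the proof below, almost surely it is unique for all but finitely many $\tau$ and is linear between these values. Let $J(\tau)$ be the sum of the Euclidean lengths of its jumps on $(\tau,2\tau)$. Define the explained sum of squares and the search degrees of freedom by

$$\operatorname{ESS}(\tau)=\|y\|^2-\|y-\hat y_\tau\|^2,\qquad \operatorname{sdf}(\tau)=\sigma^{-2}\,\mathbb E\langle w,\hat y_\tau\rangle-\mathbb E\operatorname{div}_y\hat y_\tau .$$

Thus $\operatorname{sdf}$ is the part of the degrees of freedom that Stein's divergence formula misses.

**Theorem 3 (Jump Size).** *Under (1), for every $X$, $\mathcal S$, $\beta^*$ and $\tau>0$,*

$$\mathbb E J(\tau)\le\Big(\tfrac32\;\mathbb E\operatorname{ESS}(\tau)\sup_{\tau\le\tau'\le2\tau}\operatorname{sdf}(\tau')\Big)^{1/2}.\tag{4}$$

*The order of this bound is attained. Let $X$ be block diagonal, with $g$ copies of a fixed invertible $3\times3$ matrix whose columns are not all mutually orthogonal. Use (2) with the blocks as groups and a common $\theta>0$, and let $\beta^*=0$ and $\sigma=1$. Then the right side of (4) is at most $n\sqrt{3/2}$, while $\sup_\tau\mathbb EJ(\tau)\ge\kappa n$ for a constant $\kappa>0$ and all large $g$.*

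*Proof sketch.* The fit is the gradient of a convex function of $y$, and varying $\tau$ amounts to moving $y$ along a ray. Jumps come from the singular part of the Hessian. Its trace is measured by $\operatorname{sdf}$, and its radial component integrates to at most a multiple of $\operatorname{ESS}$. The Cauchy–Schwarz inequality combines the two.

If all weights are at least 1 and the columns have norm $\sqrt n$, then

$$\operatorname{sdf}(\tau)\le\sigma^{-2}\tau\,\mathbb E\|X^\top w\|_\infty\le\tau\sqrt{2n\log(2p)}/\sigma,$$

which makes (4) explicit.

## 6 Results for Specific Penalties

**RepLasso.** Theorem 1 identifies the full rank designs on which the assumption of [18] holds almost surely.

**Corollary 1 (Validity of A0).** *Assume **F** and use (2) with all $\theta_G>0$. Then **A0** holds for almost every $y$ if and only if $Q_{ij}=0$ for all $i\ne j$, except possibly when $\{i,j\}$ is itself a group.*

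The synthetic experiments displayed in [18] use correlated groups of two that are independent of one another. Their population covariance satisfies this condition, although sampled designs do not. For correlated groups of three, the proof of Theorem 3 gives examples in which **A0** fails with probability tending to 1, even though distinct groups are exactly orthogonal.

**Other Sets of Pairs.** One extension proposed in [18] is to sum over an arbitrary set of pairs. Exactness does not survive this change.

**Corollary 2 (Pairwise Penalties).** *Let $\Omega(\beta)=\sum_i\alpha_i|\beta_i|+\sum_{i<j}t_{ij}\min(|\beta_i|,|\beta_j|)$, with $\alpha_i>0$ and $t_{ij}=t_{ji}\ge0$. Its weight set is matroidal if and only if the graph $\{ij:t_{ij}>0\}$ is a disjoint union of cliques, with $\alpha$ and $t$ constant on each clique.*

Up to a scale factor for each group, and allowing ungrouped variables, these are the penalties (2).

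**Matroid Penalties.** Every matroid $\mathcal M$ on the variables gives a matroidal constraint function

$$\Omega_{\mathcal M}(\beta)=\|\beta\|_1+\theta\min_{I\text{ a basis of }\mathcal M}\ \sum_{i\notin I}|\beta_i|,\qquad\theta>0.$$

It equals $\|\beta\|_1$ exactly when the support is independent. Uniform matroids give the trimmed Lasso with an added $\ell_1$ term. Transversal matroids handle overlapping groups, by favoring variables that can serve as representatives of distinct groups. Graphic matroids favor forests. Algorithm 1 needs only an independence test, because it raises a weight from $1$ to $1+\theta$ when a variable outside $E$ falls in the matroid span of $E$.

**Other Unions.** Allowing infinitely many balls produces no new examples of dominance.

**Corollary 3 (Infinite Unions).** *Assume **F** and let $\mathcal S\subset(0,\infty)^p$ be compact. If a dominant vector exists for almost every $y$, then $\Omega$ is generated by a finite subset of $\mathcal S$ that satisfies condition 5 of Theorem 1.*

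Another proposal in [18] is to use weighted $\ell_\infty$ balls. On orthogonal designs the answer is the same as for $\ell_1$ balls.

**Proposition 3 (Unions of Boxes).** *Let $Q=I$, and let $\mathcal R\subset(0,\infty)^p$ be finite, with no member coordinatewise below another. Least squares over $\bigcup_{r\in\mathcal R}\{\beta:|\beta_i|\le\tau r_i\ \forall i\}$ has a continuous solution path for almost every $y$ if and only if $\mathcal R$ is matroidal.*

## 7 Conclusion

For finite unions of weighted $\ell_1$ balls and full rank designs, almost sure continuity of the global path is equivalent to exactness of the greedy homotopy. Both hold precisely when the weights form a flag matroid and every exchanged pair is isolated. The class of penalties is rich, but the condition on the design is severe. Outside it, any guarantee of exactness must restrict the response, and Theorem 3 limits the total size of the jumps that occur.

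Three cases remain open. Firstly, for $n<p$ we treated almost every design, and designs with special symmetries may give further examples. Secondly, we classified infinite unions under dominance, which may be stronger than continuity there. Thirdly, we did not treat unions that mix $\ell_1$ and $\ell_\infty$ balls.

# Supplementary Material

## A Proofs of Section 3

### A.1 Proof of Proposition 1

Only the projection of $y$ onto $V$ matters, so take $y\in V$. Let the formula for $\gamma$ hold on the ball $U\subset V$ of radius $3\varepsilon$ about $y_0$. Take $y$ close to $y_0$ with $\delta=\langle u'-u,y\rangle>0$, and put

$$\rho=\frac{\delta}{\|u'\|-\|u\|},\qquad \tau_*=\langle u,y\rangle-\rho\|u\|=\langle u',y\rangle-\rho\|u'\|.$$

We may assume $\|y-y_0\|<\varepsilon$, $\rho<\varepsilon$ and $\tau_*>0$.

For $\tau$ near $\tau_*$, the distances from $y$ to the half-spaces $\{\langle u,\cdot\rangle\le\tau\}$ and $\{\langle u',\cdot\rangle\le\tau\}$ are

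$$\rho+\frac{\tau_*-\tau}{\|u\|}\qquad\text{and}\qquad\rho+\frac{\tau_*-\tau}{\|u'\|}.$$

Both projections lie in $U$, and all points outside $U$ are farther from $y$. The unique fit is therefore the first projection for $\tau>\tau_*$ and the second for $\tau<\tau_*$. Its limits at $\tau_*$ are $y-\rho u/\|u\|$ and $y-\rho u'/\|u'\|$. These differ, because distinct vectors with $\langle u,y_0\rangle=\langle u',y_0\rangle>0$ cannot be parallel.

For the penalized problem, let $L$ be a Lipschitz constant of $\gamma$. Comparison with $m=y$ shows that every minimizer is within $2\lambda L$ of $y$. For small $\lambda$ it therefore lies in $U$, and equals $y-\lambda u$ or $y-\lambda u'$. The two corresponding quadratics have minima $\lambda\langle u,y\rangle-\lambda^2\|u\|^2/2$ and $\lambda\langle u',y\rangle-\lambda^2\|u'\|^2/2$. Hence, for small $\delta$, the minimizer jumps at

$$\lambda=\frac{2\delta}{\|u'\|^2-\|u\|^2}.\tag{5}$$

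∎

## B Proofs of Section 5

### B.1 Proof of Theorem 1

Write $K=Q^{-1}$, and let $\circ$ denote the coordinatewise product. A *block* is a connected component of the graph $\{ij:K_{ij}\ne0\}$. Both $K$ and $Q$ are block diagonal with respect to this partition, so every penalized weighted Lasso splits over the blocks. We first prove two lemmas.

**Lemma 1 (Exchange).** *Let $\{i,j\}$ be isolated, $|b_i|\ge|b_j|$ and $|\beta_i|<|\beta_j|$. For some $\epsilon\in\{\pm1\}$, replacing $(\beta_i,\beta_j)$ by $\epsilon(\beta_j,\beta_i)$ does not increase $\ell$. If $|b_i|>|b_j|$, then for some $\epsilon$ it strictly decreases $\ell$.*

*Proof.* Both replacements preserve $\beta^\top Q\beta$. Each subtracts $(\beta_i-\epsilon\beta_j)(e_i-\epsilon e_j)$ from $\beta$, and $Q(e_i-\epsilon e_j)=(1-\epsilon Q_{ij})(e_i-\epsilon e_j)$. So the change in $\ell$ is

$$\Delta_\epsilon=(1-\epsilon Q_{ij})(\beta_i-\epsilon\beta_j)(b_i-\epsilon b_j).$$

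Now $\Delta_1\Delta_{-1}=(1-Q_{ij}^2)(\beta_i^2-\beta_j^2)(b_i^2-b_j^2)\le0$, with strict inequality if $|b_i|>|b_j|$. ∎

**Lemma 2 (Rigidity).** *Let $s\ne s'$ be positive vectors such that $T=\{i:s_i\ne s_i'\}$ is a union of blocks and $\sum_iK_{ii}(s_i^2-s_i'^2)=0$. Let $W\subset(0,\infty)^p$ be nonempty and relatively open in $(s-s')^\perp$. Suppose that $M_s(\lambda)=M_{s'}(\lambda)$ for all $\lambda$ whenever $|b|\in W$. Then $|T|=2$, and $s,s'$ differ by exchanging these two coordinates.*

*Proof.* Put $d=s-s'$. Since $d$ is orthogonal to a positive vector, it has entries of both signs. Following Bang [2], choose $z\in\{\pm1\}^p$ so that $v=z\circ d$ maximizes $v^\top Kv$. Flipping the sign of $v_i$ changes this form by $4K_{ii}v_i^2-4v_i(Kv)_i$, which cannot be positive. Hence

$$(Kv)_i\ne0\quad\text{for every }i\in T.\tag{6}$$

Let $b\in z\circ W$ and $h=Qb$. Then $h_T=Q_{TT}b_T\ne0$. The two penalized problems coincide outside $T$, so their restrictions to $T$ have equal values for all $\lambda$. In particular, zero becomes optimal on $T$ at the same $\lambda$ in both. By (3),

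$$\lambda_0:=\max_{i\in T}\frac{|h_i|}{s_i}=\max_{j\in T}\frac{|h_j|}{s_j'}>0.\tag{7}$$

The two maxima cannot be attained at the same index, because $s_i\ne s'_i$ on $T$. So $z\circ W$ is covered by the finitely many hyperplanes

$$\{b:(Qb)_i/s_i=\pm(Qb)_j/s_j'\},\qquad i\ne j\in T.$$

Since $z\circ W$ is relatively open in $v^\perp$, one of these hyperplanes equals $v^\perp$. Thus $Kv$ is a multiple of $e_i/s_i\mp e_j/s'_j$, and (6) gives $|T|=2$.

Label $T=\{i,j\}$ so that $s_i<s_i'$ and $s_j>s_j'$, and fix $b\in z\circ W$. By (7),

$$|h_j|\le\lambda_0s_j'<\lambda_0s_j,\qquad |h_i|\le\lambda_0s_i<\lambda_0s_i'.$$

It follows that $|h_i|=\lambda_0s_i$ and $|h_j|=\lambda_0s_j'$. For $\lambda$ just below $\lambda_0$, the only active variable in $T$ is therefore $i$ under $s$ and $j$ under $s'$. The objective on $T$ improves on its value at zero by $\frac12s_i^2(\lambda_0-\lambda)^2$ and $\frac12s_j'^2(\lambda_0-\lambda)^2$ respectively. Hence $s_i=s_j'$.

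Finally, $K_{ii}=K_{jj}$, because $K_{TT}$ is the inverse of a $2\times2$ matrix with unit diagonal. The hypothesis then reads $s_i^2+s_j^2=s_i'^2+s_j'^2$, so $s_j=s_i'$. ∎

We now prove the theorem. The implications $4\Rightarrow2\Rightarrow1$ and $3\Rightarrow2$ are immediate, and Proposition 2 gives $2\Rightarrow3$.

**Condition 5 implies condition 4.** Let $s,s'$ be neighbors with $\|b\|_{s'}\le\|b\|_s$. Label their exchanged pair so that $s_i>s_j$. Then $|b_i|\ge|b_j|$. Take $\beta\in B_s(\tau)$. If $|\beta_i|\ge|\beta_j|$, then $\beta\in B_{s'}(\tau)$. Otherwise Lemma 1 gives a point of $B_{s'}(\tau)$ with no larger loss. Thus

$$\ell(\beta_{s'}(\tau))\le\ell(\beta_s(\tau))\quad\text{for all }\tau.\tag{8}$$

In a polytope, every vertex is joined to any vertex minimizing a linear function by an edge path along which the function does not increase. Applying (8) along such paths proves condition 4.

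**Condition 1 implies condition 5.** We assume only that a continuous solution path exists for a dense set of $b$. This also proves the last assertion of the theorem. We may assume $|\mathcal S|\ge2$.

*Step 1: one weight determines its block.* Let $s,s'$ be neighbors, $x\in W(s,s')$ and $z\in\{\pm1\}^p$. Near $z\circ x$ we have $\Omega=\min(\langle z\circ s,\cdot\rangle,\langle z\circ s',\cdot\rangle)$. The corresponding vectors in Proposition 1 are $XK(z\circ s)/n$ and $XK(z\circ s')/n$, and they must have equal length. Hence

$$\sum_{i,j}K_{ij}z_iz_j(s_is_j-s_i's_j')=0\quad\text{for all }z\in\{\pm1\}^p.$$

The functions $1$ and $z_iz_j$ with $i<j$ are linearly independent on $\{\pm1\}^p$, so

$$\sum_iK_{ii}(s_i^2-s_i'^2)=0,\qquad K_{ij}(s_is_j-s_i's_j')=0\quad(i\ne j).\tag{9}$$

Following chains of neighbors, we see that $s_is_j$ is constant over $\mathcal S$ whenever $i\neq j$ and $K_{ij}\ne0$. Consequently:

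$$\text{two members of }\mathcal S\text{ that agree in one coordinate agree on its whole block.}\tag{10}$$

*Step 2: paths that meet coincide at all smaller $\tau$.* Let $s,s'\in\mathcal S$ be arbitrary, and suppose $\beta=\beta_s(\tau_1)=\beta_{s'}(\tau_1)$ with $0<\tau_1<\Omega(b)$. Both constraints are active, so $\beta=\bar\beta_s(\lambda)=\bar\beta_{s'}(\lambda')$ for some $\lambda,\lambda'>0$. By (3), $\lambda\tau_1=\langle c,\beta\rangle=\lambda'\tau_1$. Hence $\lambda=\lambda'$, and (3) then shows that $s=s'$ on the support of $\beta$.

By (10), the two penalized problems are identical on every block that meets this support. On each remaining block, zero satisfies (3) for both weight vectors at $\lambda$, and so at every larger value. Therefore $\bar\beta_s=\bar\beta_{s'}$ on $[\lambda,\infty)$. The two weighted norms agree along this path and take every value in $[0,\tau_1]$. Thus $\beta_s=\beta_{s'}$ on $[0,\tau_1]$.

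*Step 3: continuity implies dominance.* Let $U_s$ be the open set of $b$ for which $s$ is the unique minimizer of $\|b\|_s$ over $\mathcal S$. Suppose $b\in U_{s^*}$ has a continuous solution path. Each point of the path equals $\beta_s(\tau)$ for some $s$, and these finitely many functions are continuous and piecewise linear. So $[0,\Omega(b)]$ splits into finitely many closed intervals, on each of which the path follows one $\beta_s$.

The path ends at $b$, so on the last interval $s=s^*$. Applying Step 2 at the breakpoints from right to left shows that the entire path is $\beta_{s^*}$. Thus $s^*$ is dominant on a dense subset of $U_{s^*}$. Each value $\ell(\beta_s(\tau))$ is continuous in $b$, so $s^*$ is dominant on the closure of $U_{s^*}$.

*Step 4: neighbors differ by an exchange.* Let $s,s'$ be neighbors. If $|b|\in W(s,s')$, then $b$ lies in the closures of both $U_s$ and $U_{s'}$. Both vectors are dominant there, so $M_s=M_{s'}$. By (10), the set $T$ on which they differ is a union of blocks. Together with (9), this verifies the hypotheses of Lemma 2. Hence $s,s'$ differ by exchanging the two coordinates in $T$, and this pair is isolated because it is a union of blocks. ∎

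### B.2 Proof of Theorem 2

Let $k=\min(n,p)$. Almost surely, any $k$ columns of $X$ form a basis of $V$. By linear programming duality,

$$\gamma(m)=\min_{s\in\mathcal S}\ \max\{\langle u,m\rangle:u\in V,\ |X_i^\top u|\le s_i\ \forall i\}.$$

Each vertex of these dual polytopes has the form $u=X_A(X_A^\top X_A)^{-1}v$, where $|A|=k$ and $v_i=\pm s_i$ for $i\in A$. Let $\mathcal U$ be the finite set of all vectors of this form.

The squared length $v^\top(X_A^\top X_A)^{-1}v$ is a rational function of $X$. Suppose that $(A,v)$ and $(A',v')$ give the same function. If $i\in A\setminus A'$, scaling $X_i$ toward zero sends $\|u\|\ge|v_i|/\|X_i\|$ to infinity and leaves $u'$ fixed. So $A=A'$. Since $(X_A^\top X_A)^{-1}$ ranges over all positive definite matrices, $v'=\pm v$. A nonzero rational function vanishes only on a null set. Hence, almost surely, members of $\mathcal U$ of equal length are equal up to sign.

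If $\gamma$ is convex, then $XB(1)=X\operatorname{conv}B(1)=XB_a(1)$, which is the first case.

Otherwise $k\ge2$. The function $\gamma$ agrees with a member of $\mathcal U$ on each cell cut out by the hyperplanes $(u-u')^\perp$, where $u\ne u'\in\mathcal U$. Take a segment on which $\gamma$ is not convex. After a small perturbation, it avoids the origin and crosses these hyperplanes one at a time. At some crossing $y_0$ the slope decreases, so near $y_0$ we have $\gamma=\min(\langle u,\cdot\rangle,\langle u',\cdot\rangle)$ with $u\ne u'$. Since $\gamma(y_0)>0$, also $u'\ne-u$. Thus $\|u\|\ne\|u'\|$, and Proposition 1 gives the second case. ∎

### B.3 Proof of Theorem 3

**The fitted path.** Let $D=XB(\tau)$ and let $\pi(v)$ be a point of $D$ nearest to $v$. By homogeneity, $\hat y_{\tau/t}=\pi(ty)/t$.

The set $D$ is a finite union of polytopes. Off finitely many hyperplanes, the projection onto each polytope is locally the projection onto an affine subspace. Squared distances to distinct affine subspaces are distinct polynomials. So outside the zero set $Z$ of some nonzero polynomial, $\pi$ is unique and locally has the form $\pi(v)=m_0+\Pi v$. Here $\Pi=\Pi(v)$ is an orthogonal projection and $\Pi m_0=0$. For $y\notin Z$, the ray through $y$ meets $Z$ finitely often. This proves the description of the path given before the theorem.

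Shrinking a fit toward zero keeps it feasible, so $\langle y-\hat y_{\tau'},\hat y_{\tau'}\rangle\ge0$ for every $\tau'$. It follows that

$$\|\hat y_{\tau'}\|\le\|y\|,\qquad\tfrac12\operatorname{ESS}(\tau')\le\langle y,\hat y_{\tau'}\rangle\le\operatorname{ESS}(\tau').\tag{11}$$

On a linear piece, $\hat y_{\tau'}=(\tau'/\tau)m_0+\Pi y$ is an orthogonal sum, so

$$\|d\hat y_{\tau'}/d\tau'\|\le\|y\|/\tau'.\tag{12}$$

**The upper bound.** The function $\phi(v)=\max_{m\in D}\{\langle v,m\rangle-\frac12\|m\|^2\}$ is convex and Lipschitz, and $\nabla\phi=\pi$ off $Z$. Its distributional Hessian is a positive semidefinite matrix-valued measure. This measure equals $\Pi(v)\,dv+N$, where $N$ is its restriction to $Z$.

Convolve with a smooth probability density supported in a ball of radius $\varepsilon$ about the origin. This gives bounded smooth functions with

$$\nabla\pi_\varepsilon=\Pi_\varepsilon+N_\varepsilon,\qquad 0\preceq\Pi_\varepsilon\preceq I,\qquad N_\varepsilon\succeq0.$$

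Off $Z$, we have $\pi_\varepsilon\to\pi$ and $\Pi_\varepsilon\to\Pi$ as $\varepsilon\to0$.

Fix $y\notin Z$, and suppose $t\mapsto\pi(ty)$ jumps at $t_0\in(\frac12,1)$. For small $h>0$,

$$\|\pi((t_0+h)y)-\pi((t_0-h)y)\|\le2h\|y\|+\liminf_{\varepsilon\to0}\int_{t_0-h}^{t_0+h}\|N_\varepsilon(ty)y\|\,dt.$$

Sum over the finitely many jumps and let $h\to0$. Since $1/t\le2$,

$$J(\tau)\le2\liminf_{\varepsilon\to0}\int_{1/2}^1\|N_\varepsilon(ty)y\|\,dt.$$

Every positive semidefinite matrix $H$ satisfies $\|Hy\|^2\le\operatorname{tr}(H)\,y^\top Hy$. Fatou's lemma and the Cauchy–Schwarz inequality therefore give

$$\mathbb EJ(\tau)\le2\liminf_{\varepsilon\to0}\Big(\mathbb E\int_{1/2}^1\operatorname{tr}N_\varepsilon(ty)\,dt\Big)^{1/2}\Big(\mathbb E\int_{1/2}^1y^\top N_\varepsilon(ty)y\,dt\Big)^{1/2}.\tag{13}$$

For the first factor, Gaussian integration by parts yields

$$\mathbb E\operatorname{tr}N_\varepsilon(ty)=\sigma^{-2}\,\mathbb E\langle w,\pi_\varepsilon(ty)/t\rangle-\mathbb E\operatorname{tr}\Pi_\varepsilon(ty).$$

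This is bounded uniformly in $\varepsilon$ and $t\in[\frac12,1]$, and it converges to $\operatorname{sdf}(\tau/t)$. So the first expectation in (13) has limit at most $\frac12\sup_{[\tau,2\tau]}\operatorname{sdf}$.

For the second factor, $N_\varepsilon\preceq\nabla\pi_\varepsilon$ gives

$$\int_{1/2}^1y^\top N_\varepsilon(ty)y\,dt\le\langle y,\pi_\varepsilon(y)-\pi_\varepsilon(y/2)\rangle\longrightarrow\langle y,\hat y_\tau\rangle-\tfrac12\langle y,\hat y_{2\tau}\rangle.$$

The convergence is almost sure and is dominated by a multiple of $\|y\|$. By (11), the limit is at most $\operatorname{ESS}(\tau)-\frac14\operatorname{ESS}(2\tau)\le\frac34\operatorname{ESS}(\tau)$. Substituting both estimates in (13) proves (4).

**Sharpness.** Here $y=w$ and $n=3g$. By (11) and the nonnegativity of the divergence, both $\operatorname{sdf}$ and $\mathbb E\operatorname{ESS}$ are at most $n$.

Consider one group. Its inverse Gram matrix has a nonzero off-diagonal entry, say in position $(1,2)$. The product $s_1s_2$ is not constant over the permutations of $(1,1+\theta/2,1+\theta)$. So (9) fails for some pair of neighbors. The derivation of (9) did not use the unit diagonal, and hence Proposition 1 applies in some orthant.

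There is therefore an $\eta\in(0,1)$ such that, with probability at least $\eta$, the penalized fit of this group jumps by at least $\eta$ at a point of $(\eta,1/\eta)$ given by (5). This location has no atoms. The penalized problem splits over the independent groups. So with probability tending to 1, its fit has at least $\eta g/2$ such jumps at distinct locations.

For fixed $\lambda$, every penalized fit is a subgradient at $y$ of the convex function $\max_m\{\langle y,m\rangle-\frac12\|m\|^2-\lambda\gamma(m)\}$, and so is almost surely unique. Almost surely, then, it is unique for almost every $\lambda$, including $\eta$ and $1/\eta$. At each such $\lambda$ it is also the unique fit of (P) at its own constraint value $\tau(\lambda)$, which is nonincreasing in $\lambda$. The constrained path thus visits these fits in order.

By the law of large numbers, $\tau(1/\eta)/g$ and $\tau(\eta)/g$ converge to positive finite constants. Hence there are $0<\kappa_1<\kappa_2$ such that, with probability tending to 1, the constrained path has total variation at least $\eta^2g/2$ on $[\kappa_1g,\kappa_2g]$. By (12), its linear pieces contribute at most $\|y\|\log(\kappa_2/\kappa_1)$, which is of order $\sqrt g$. Its jumps therefore total at least $\eta^2g/4$ with probability tending to 1.

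A bounded number of intervals $(\tau,2\tau)$ cover $[\kappa_1g,\kappa_2g]$. For one of them, $\mathbb EJ(\tau)\ge\kappa n$. ∎

## C Proofs of Section 6

### C.1 Proof of Corollary 1

The weight set of (2) is the product over groups of all permutations of $\big(1+k\theta_G/(|G|-1)\big)_{k=0}^{|G|-1}$ [18, Proposition 1]. Its convex hull is a product of permutohedra. So it is matroidal, and the exchanged pairs are all pairs within groups. These are all isolated exactly under the stated condition on $Q$. Since **A0** provides a dominant vector, Theorem 1 gives necessity.

Conversely, assume the condition and let the $|b_i|$ be distinct. Exchanging magnitudes within a group preserves (2). By Lemma 1, the magnitudes of any solution of (P) are therefore weakly ordered like $|b|$ within each group. Every solution thus lies in $B_{s^*}(\tau)$, where $s^*$ assigns increasing weights in order of decreasing $|b_i|$. Strict convexity gives uniqueness.

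It remains to show that supports are nested. Every block has size one or two, and a block of size one follows soft thresholding. In a block $\{i,j\}$ with $|b_i|>|b_j|$, we have $|\beta_i|\ge|\beta_j|$ along the path. By (3), a nonzero block cannot return to zero as $\lambda$ decreases. So once $\beta_i$ enters, it stays nonzero and keeps its sign. After $\beta_j$ enters, it is a single affine function of $\lambda$ for as long as it is nonzero. This function started at zero, so it cannot vanish again. ∎

### C.2 Proof of Corollary 2

The function $\Omega$ is concave and piecewise linear in $|\beta|$. On the cone where magnitudes decrease along an ordering $\prec$, its weights are $s_i=\alpha_i+\sum_{k\prec i}t_{ik}$. Neighbors arise exactly by swapping two consecutive variables $i,j$ with $t_{ij}>0$.

Let $A$ be the set of variables preceding both, and put $x_l=\alpha_l+\sum_{k\in A}t_{lk}$ for $l\in\{i,j\}$. The swap changes $(s_i,s_j)$ from $(x_i,x_j+t_{ij})$ to $(x_i+t_{ij},x_j)$ and fixes all other weights. This is an exchange if and only if $x_i=x_j$.

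That equality holds for every $A$ if and only if $\alpha_i=\alpha_j$ and $t_{ik}=t_{jk}$ for all $k\notin\{i,j\}$. Imposing this on every edge $ij$ says exactly that each connected component is a clique with constant $\alpha$ and $t$. ∎

### C.3 Proof of Corollary 3

Algorithm 1 has at most $p!$ possible outputs, one for each entry order. By Proposition 2, for almost every $b$ one of them is dominant. Taking $\tau=\Omega(b)$ shows that a dominant $s$ satisfies $\|b\|_s=\Omega(b)$. So $\Omega$ is the minimum over these finitely many vectors almost everywhere, and by continuity everywhere. Problem (P) has a continuous solution path for almost every $y$. Theorem 1 therefore applies once the redundant vectors are deleted. ∎

### C.4 Proof of Proposition 3

By symmetry take $b>0$. The solution on the box $r$ is the coordinatewise minimum of $b$ and $\tau r$. Its loss is

$$\tfrac12\sum_i(b_i-\tau r_i)_+^2=\ell(0)-M_r(\tau),\tag{14}$$

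where $M_r(\tau)$ is the weighted Lasso value with weights $r$ and $\lambda=\tau$.

Suppose $\mathcal R$ is matroidal. By (8), $M_r(\tau)$ does not decrease along an edge on which $\langle r,b\rangle$ does not decrease. So a maximizer of $\langle r,b\rangle$ minimizes (14) for every $\tau$, and its path is a continuous solution path.

For the converse, suppose two box paths meet at some $\tau_1>0$. In each coordinate, either both have reached $b_i$ or their radii are equal. The paths therefore agree for all $\tau\ge\tau_1$. As in Step 3 of Section B.1, now working from left to right, a continuous solution path is the path of a single box.

Let $O_r$ be the relatively closed set of $b>0$ at which the box $r$ is optimal for all $\tau$. These sets cover almost every $b>0$, and hence every $b>0$. Expanding (14) at $\tau=0$ shows that $r$ maximizes $\langle\cdot,b\rangle$ whenever $b\in O_r$.

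For $b$ near $r$, the box $r$ is the only optimal one at $\tau=1$, since no other box contains the point $r$. So $O_r$ has nonempty interior, and $r$ is a vertex of $\operatorname{conv}(\mathcal R)-\mathbb R^p_{\ge0}$.

Let $[r,r']$ be a bounded edge of this polyhedron, and let $W$ be the set of $b>0$ that expose it. Each point of $W$ is a limit of points at which $r$ is the unique maximizer, and likewise for $r'$. Thus $W\subset O_r\cap O_{r'}$, and (14) gives $M_r=M_{r'}$ on $W$. The coefficient of $\tau^2$ near zero gives $\sum_ir_i^2=\sum_ir_i'^2$. By Lemma 2 with $K=I$, the vectors $r,r'$ differ by an exchange.

The bounded edges connect all the vertices, so the members of $\mathcal R$ are permutations of one vector. Then $\operatorname{conv}(\mathcal R)$ is a face of the polyhedron, all its edges are exchanges, and $\mathcal R$ is matroidal. ∎
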